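# A Short Proof of the Convergence Rate and Order Consistency for Functional Finite Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the main results of Wang, Liu and Zhu (2023) on penalized likelihood estimation for mixtures of functional linear regressions. Suppose that the operator formed from the reproducing and covariance kernels has eigenvalues of order $j^{-2r}$, $r>1/2$, and that the component density and its second derivative have integrable local suprema. First, every fitted order $q$ at least as large as the true order $q^*$ gives squared Hellinger risk $O_p\{(q/n)^{2r/(2r+1)}\}$, uniformly over bounded coefficient functions. Second, for each fixed mixture with distinct components and positive weights, the penalized order estimator is strongly consistent with no prior bound on the order, and the selected fit has the same rate with $q=q^*$. Both results follow from one exponential inequality, proved by Gaussian perturbation and Jensen's inequality. For fixed $q^*$, a matching lower bound holds under a fourth-moment condition on the predictor. Examples show that the lower bound needs some such condition, and that the rate after order selection with the logarithmic penalty is not uniform over nearly degenerate mixtures.

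## 1. Introduction

In biomedical studies, the relation between a clinical outcome and an image or curve may differ among subpopulations that are not observed. Finite mixtures are a standard description of such heterogeneity (McLachlan and Peel (2000)). Their likelihood theory is delicate, because the parameters cease to be identifiable when too many components are fitted.

For a single functional linear regression, Cai and Yuan (2012) found the minimax prediction rate over a reproducing kernel Hilbert space (RKHS). Yao, Fu and Lee (2011) studied mixtures of functional regressions through principal components. Wang, Liu and Zhu (2023), hereafter WLZ, introduced the RKHS estimators considered here. Their argument passes from the local geometry theorem of Gassiat and van Handel (2014) to local bracketing numbers, and then applies peeling and the maximal inequalities of van de Geer (2000). We know of no other proof of their results. Bracketing also underlies related work on order selection without a fixed upper bound (Gassiat and van Handel (2013); Mendes (2026)).

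Let $Y$ be a scalar response and $\{X(t):t\in\mathcal I\}$ a predictor, and write $\langle x,\beta\rangle=\int_{\mathcal I}x(t)\beta(t)\,dt$. Let $\mathcal F$ be a separable RKHS with kernel $K$. Throughout, $\beta\mapsto\langle x,\beta\rangle$ is continuous on $\mathcal F$ and $\mathbb E\langle X,\beta\rangle^2<\infty$. Given a density $f_0$ on $\mathbb R$, the model of order $q$ is
$$
\mathcal M_q=\Big\{f_{\pi,\beta}(y|x)=\sum_{k=1}^q\pi_kf_0(y-\langle x,\beta_k\rangle):\ \pi_k\ge0,\ \sum_{k=1}^q\pi_k=1,\ \beta_k\in\mathcal F\Big\}.\tag{1.1}
$$
Put $\|\beta\|_K^2=\sum_k\|\beta_k\|_K^2$, and let $\mathcal M_q(B)$ be the part of the model with $\|\beta\|_K\le B$. These classes increase with $q$, since we may append zero weights and zero coefficients. The data are $n$ independent copies of $(Y,X)$ with conditional density $f^*=f_{\pi^*,\beta^*}\in\mathcal M_{q^*}$. The loss is
$$
\mathcal R(f,f^*)=\mathbb E_X\,h^2\{f(\cdot|X),f^*(\cdot|X)\},\qquad h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2dy.\tag{1.2}
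$$

The note has three contributions.

(i) We bound the penalized likelihood ratio over all of $\mathcal M_q$, for all $n$ and $q$, using no entropy estimate, chaining, peeling or local geometry.

(ii) We deduce the upper bound and the order consistency of WLZ in a few lines each. The estimators and tuning parameters are theirs, and the regularity assumptions are weaker.

(iii) We prove the lower bound and settle three points at which the statements in WLZ need qualification. Uniform upper bounds require a bound on $\|\beta^*\|_K$ (Theorem 1). The lower bound requires more than eigenvalue decay (Example 1). The rate after selection with their penalty holds at each fixed nondegenerate $f^*$, but not uniformly over a whole ball (Example 2).

Several ingredients are borrowed. Bounding Hellinger risk by averaging square roots of likelihood ratios goes back to Barron and Cover (1991). Zhang (2006) developed this for continuous priors and for upper brackets, using the change of measure of PAC-Bayesian analysis (McAllester (1999); Catoni (2007)). The closest work in method is that of Barron et al. (2008) and Chatterjee and Barron (2014), who treat penalized likelihood over a continuum by randomly rounding the parameter. The comparison of two Gaussian measures that yields an RKHS norm plus a log-determinant appears in Seeger, Kakade and Foster (2008). The step we add is Lemma 1. It enlarges $f_0$ slightly so that a Gaussian shift loses no log-likelihood on average, a property that passes to mixtures of every order.

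Section 2 states the theorems and explains the argument. Section 3 contains the two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Optimal rate of convergence

Write
$$
\alpha=\frac{2r}{2r+1},\qquad d_q=q^{\alpha}n^{1-\alpha},
$$
so that the target rate is $d_q/n=(q/n)^\alpha$. Each theorem uses some of the following conditions.

**A1.** With $C$ the covariance function of $X$, the ordered eigenvalues of $K^{1/2}CK^{1/2}$ satisfy $\rho_j\asymp j^{-2r}$ for some $r>0$.

**A2.** For some $\kappa<\infty$ and all $\beta\in\mathcal F$, $\mathbb E\langle X,\beta\rangle^4\le\kappa(\mathbb E\langle X,\beta\rangle^2)^2$.

**B1′.** $f_0\in C^2$, and $m(y)=\sup_{|t|\le1}(f_0+|\ddot f_0|)(y+t)$ is integrable.

**B2′.** All $\pi_k^*$ are positive, and with positive probability the numbers $\langle X,\beta_k^*\rangle$, $k\le q^*$, are distinct.

Condition A1 is that of WLZ. Condition A2 is taken from Cai and Yuan (2012), holds for Gaussian predictors, and is used only for the lower bound. For a mixture with $q^*$ nonzero weights, B2′ follows from the separation condition B2 of WLZ.

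Condition B1′ holds for the normal, logistic and Student densities, and it weakens condition B1 of WLZ. The latter asks for $f_0\in C^3$ and for fourth moments (a second moment when $k=3$) of
$$
H_k=\sup_\eta|f_0^{(k)}(y-\eta)|/f^*(y|x),\qquad k=0,1,2,3.
$$
As printed, $\eta$ ranges over $\mathbb R$. No density then qualifies, because $H_0$ is a multiple of $1/f^*$ and $\int_{g>0}g^{-3}=\infty$ for every $C^1$ density $g$. In Gassiat and van Handel (2014), where the condition originates, $f_0$ is positive and $\eta$ is bounded. In that setting, with $\eta$ in an interval, B1′ asks only for first moments of $H_0$ and $H_2$.

#### Minimax lower bound

**Theorem 1.** *Assume A1, A2 and B1′. For fixed $q^*\ge1$ and $0<B<\infty$,*
$$
\lim_{a\to0}\liminf_{n\to\infty}\inf_{\hat f}\sup_{f^*\in\mathcal M_{q^*}(B)}\mathbb P\{\mathcal R(\hat f,f^*)\ge a(q^*/n)^\alpha\}=1.\tag{2.1}
$$
*If the supremum is over all of $\mathcal M_{q^*}$, then (2.1) holds without B1′, and even with $a$ in place of $a(q^*/n)^\alpha$.*

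By the last assertion, a uniform upper bound must restrict $\|\beta^*\|_K$. WLZ do so implicitly, since their proof treats this norm as a constant.

#### Minimax upper bound with $q\ge q^*$

Let $\ell_n(f)=\sum_{i=1}^n\log f(Y_i|X_i)$. Fix any $0<c_1\le c_2$, take smoothing parameters with $c_1d_q\le\lambda_q\le c_2d_q$, and let $\hat f_q=f_{\hat\pi,\hat\beta}$ attain
$$
L_n(q)=\max_{f_{\pi,\beta}\in\mathcal M_q}\{\ell_n(f_{\pi,\beta})-\lambda_q\|\beta\|_K^2\}.\tag{2.2}
$$
Under B1′ the maximum exists, because $f_0$ is bounded and the criterion is weakly upper semicontinuous. Below, $C_1$ is the constant of Lemma 2. It depends only on $f_0$, $K$, the law of $X$ and $c_1$. Put $C_2=C_1+2$.

**Theorem 2.** *Assume A1 with $r>1/2$, and B1′. For all $n\geq1$, $q\ge q^*$, $f^*\in\mathcal M_{q^*}$ and $t>0$, with probability at least $1-e^{-t}$,*
$$
\frac n3\mathcal R(\hat f_q,f^*)+\frac{\lambda_q}2\|\hat\beta\|_K^2\le C_1d_q+\lambda_q\|\beta^*\|_K^2+2t.\tag{2.3}
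$$
*In particular, for $B<\infty$ and $A=3(C_2+c_2B^2)$,*
$$
\sup_{f^*\in\mathcal M_{q^*}(B)}\mathbb P\{\mathcal R(\hat f_q,f^*)>A(q/n)^\alpha\}\le e^{-d_q}\longrightarrow0,\tag{2.4}
$$
*and $\|\hat\beta\|_K^2=O_p(1)\|\beta^*\|_K^2$ for each fixed $\beta^*\ne0$.*

No identifiability condition is needed, and $q$ may grow with $n$. Under A2, Theorems 1 and 2 identify $(q^*/n)^\alpha$ as the minimax rate on $\mathcal M_{q^*}(B)$ for fixed $q^*$.

#### Consistent order estimation

For any $c>0$ and $n\ge2$, let
$$
\hat q_n\in\operatorname*{argmax}_{q\ge1}\{L_n(q)-\mathrm{pen}_n(q)\},\qquad\mathrm{pen}_n(q)=c\,d_q\log n,\qquad\hat f=\hat f_{\hat q_n}.\tag{2.5}
$$
Define $\Delta(f^*)=\inf\{\mathcal R(f,f^*):f\in\mathcal M_{q^*-1}\}$, with $\Delta(f^*)=\infty$ if $q^*=1$.

**Theorem 3.** *Assume A1 with $r>1/2$, and B1′. Fix $q^*$ and $B<\infty$, and let $A$ be as in Theorem 2.*

*(a) If $f^*\in\mathcal M_{q^*}$ satisfies B2′, then $\hat q_n\to q^*$ almost surely.*

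*(b) If also $f^*\in\mathcal M_{q^*}(B)$, then almost surely, for all large $n$,*
$$
\mathcal R(\hat f,f^*)\le A(q^*/n)^\alpha.\tag{2.6}
$$
*The probability of (2.6) tends to one uniformly over those $f^*\in\mathcal M_{q^*}(B)$ with $\Delta(f^*)\ge4c(q^*/n)^\alpha\log n$.*

*(c) If the penalty in (2.5) is replaced by $C_2d_q$, the probability of (2.6) tends to one uniformly over all of $\mathcal M_{q^*}(B)$.*

WLZ state (b) with a supremum over the entire model, which Example 2 rules out. Part (c) shows that the uniform rate on a ball can still be attained without knowing $q^*$ or $B$.

### 2.2. The perturbation argument

Suppose first that $f_0$ is standard normal. Adding $N(0,s)$ noise to the location of a component lowers its log-density by exactly $s/2$ on average. By convexity of log-sum-exp, adding such noise to every component of a mixture lowers the log-density by at most $s/2$ on average. This holds however many components there are, and however they overlap.

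The log-likelihood at any parameter is therefore controlled by a Gaussian average around it. Jensen's inequality bounds all these averages at once by an integral against one Gaussian prior, and Fubini's theorem bounds the expectation of that integral. The cost of the change of measure is the ridge penalty plus a term of order $d_q$. For general $f_0$, Lemma 1 replaces the normal identity.

## 3. Examples

In both examples, $f_0$ is standard normal. Write $\varphi_g$ for the characteristic function of a density $g$. Here and in the Appendix we use
$$
|\varphi_g(\tau)-\varphi_{g'}(\tau)|\le\|g-g'\|_1\le2h(g,g').\tag{3.1}
$$

**Example 1 (A1 alone does not imply the lower bound).** On $[0,1]$, let $\phi_j(t)=\sqrt2\sin(j\pi t)$ and $K(s,t)=\sum_{j\ge1}j^{-2}\phi_j(s)\phi_j(t)$. Let $x_j=2^{j/2}j^{-1}\phi_j$, and let $X$ take each of the values $\pm x_j$ with probability $2^{-j-1}$. Then $C=K$ and A1 holds with $r=2$.

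Take $q^*=1$. Estimate $\langle x_j,\beta^*\rangle$ by the sign-corrected mean of the $N_j$ responses observed at $\pm x_j$, or by zero if $N_j=0$. Given $N_j$, the expected squared Hellinger error at $\pm x_j$ is at most $2/(N_j+1)$. Hence, uniformly in $\beta^*$,
$$
\mathbb E\mathcal R\le\sum_j2^{-j}\,\mathbb E\frac2{N_j+1}\le2\sum_j\min(2^{-j},n^{-1})=O\Big(\frac{\log n}n\Big)=o(n^{-4/5}).
$$

**Example 2 (the rate of (2.5) is not uniform on a ball).** This is an instance of the conflict between consistent selection and minimax estimation described by Yang (2005). Let $X$ be centered Gaussian and satisfy A1 with $r>1/2$. Choose $\beta\in\mathcal F$ with $\|\beta\|_K\le B$ such that $\eta=\langle X,\beta\rangle$ has variance in $(0,1/2)$. Put
$$
f^*(y|x)=(1-\epsilon)f_0(y)+\epsilon f_0(y-\langle x,\beta\rangle),\qquad n\epsilon^2=d_1\sqrt{\log n}.
$$
For large $n$, B2′ holds with $q^*=2$. Regarding $f_0$ as an element of $\mathcal M_1$, we have
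$$
\mathbb E\exp\{\ell_n(f^*)-\ell_n(f_0)\}=\{1+\epsilon^2(\mathbb Ee^{\eta^2}-1)\}^n.
$$
Markov's inequality gives $L_n(1)\ge\ell_n(f^*)-O_p(d_1\sqrt{\log n})$. On the event $E_n$ of Section A4, whose probability tends to one, $L_n(q)\le\ell_n(f^*)+C_2d_q$ for all $q$. As $d_q\ge2^\alpha d_1$ for $q\ge2$, it follows that $\mathbb P(\hat q_n=1)\to1$.

Every translate of $f_0$ has $|\varphi(1)|=e^{-1/2}$. Thus (3.1) gives, for every $f\in\mathcal M_1$,
$$
2e^{1/2}h\{f(\cdot|X),f^*(\cdot|X)\}\ge1-|1-\epsilon+\epsilon e^{i\eta}|\ge\epsilon(1-\epsilon)(1-\cos\eta).
$$
With probability tending to one, $\mathcal R(\hat f,f^*)$ is therefore at least a constant times $\epsilon^2=n^{-\alpha}\sqrt{\log n}$.

## 4. Conclusion

Under A1 with $r>1/2$ and B1′, one exponential inequality yields the convergence rate on RKHS balls and excludes overestimation of the order. Identifiability enters only in excluding underestimation, and only through the fact that $\Delta(f^*)>0$. The local geometry of mixtures is not needed for these results.

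## Appendix: Technical Lemmas and Proofs of Theorems

### A1. Technical Lemmas

The form $\mathrm{var}\langle X,\beta\rangle$ on $\mathcal F$ has the same nonzero eigenvalues as $K^{1/2}CK^{1/2}$. The form $\mathbb E\langle X,\beta\rangle^2$ exceeds it by a form of rank at most one, so the two sets of eigenvalues interlace. Under A1 there are thus orthonormal $e_1,e_2,\ldots\in\mathcal F$ with
$$
\mathbb E\langle X,e_j\rangle\langle X,e_l\rangle=\mu_j1_{\{j=l\}},\qquad\mu_j\asymp j^{-2r},
$$
and almost surely $\langle X,\cdot\rangle$ vanishes on their orthogonal complement. The symbol $\lesssim$ hides constants independent of $n$, $q$ and $f^*$.

**Lemma 1.** *Assume B1′, and let $Z\sim N(0,1)$. There is a bounded function $G>0$ with $\gamma=\int G<\infty$ such that, for all $y,t\in\mathbb R$ and $s\ge0$,*

*(a) $h^2\{f_0,f_0(\cdot-t)\}\le\gamma t^2$;*

*(b) $\mathbb E\log(f_0+sG)(y+\sqrt sZ)\ge\log f_0(y)$.*

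**Proof.** Define
$$
G_0(y)=16\sup_z\frac{(f_0+|\ddot f_0|)(z)}{(1+|y-z|)^2}.
$$
This function is bounded, since $f_0+|\ddot f_0|\le\frac12\int m$. It is integrable, since $G_0(y)\le16\sum_{j\in\mathbb Z}m(y+j)(1+|j|)^{-2}$. Moreover,
$$
G_0\ge4m\ge f_0,\qquad G_0(y+t)\ge G_0(y)(1+|t|)^{-2}.\tag{A.1}
$$
We claim that
$$
\sqrt{f_0(y+t)f_0(y-t)}\ge f_0(y)-t^2G_0(y).\tag{A.2}
$$
Write $p=f_0(y)$ and $m=m(y)\geq p$. We may assume that $4mt^2<p$, as otherwise the right side is not positive. Taylor's formula at the points $y\pm\sqrt{p/m}$, where $f_0\ge0$, gives $|\dot f_0(y)|\le\frac32\sqrt{pm}$; this is the argument of Glaeser (1963). Hence $f_0(y\pm t)\ge p-mt^2/2\pm t\dot f_0(y)>0$. Multiplying these two bounds gives
$$
f_0(y+t)f_0(y-t)\ge p^2-\tfrac{13}4pmt^2\ge(p-4mt^2)^2,
$$
which proves (A.2).

Let $W=(1+|Z|)^2$ and $A_0=\exp\{2\mathbb E(W\log W)\}\geq1$, and set $G=A_0G_0$. Integrating (A.2), with $t/2$ in place of $t$, gives (a).

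For (b), we may assume that $p>0$ and $s>0$. Put
$$
u=f_0+sG,\qquad t=\sqrt sZ,\qquad v=sG_0(y)/p\ge s,\qquad v_1=\min(1,v),\qquad\theta=\min(1,vW).
$$
Then $v_1\le\theta\le v_1W$ and $(1+|t|)^2\le\max(1,v)W$. By Cauchy–Schwarz, (A.1), (A.2) and the weighted arithmetic–geometric mean inequality,
$$
\frac{\sqrt{u(y+t)u(y-t)}}p\ge(1-vZ^2)_++\frac{A_0v}{(1+|t|)^2}\ge1-\theta+\theta\frac{A_0}{W^2}\ge\Big(\frac{A_0}{W^2}\Big)^{\theta}.
$$
Take logarithms and expectations, which are finite by (A.1). Since $Z$ is symmetric,
$$
\mathbb E\log u(y+t)-\log p\ge v_1\{\log A_0-2\mathbb E(W\log W)\}=0.\qquad\square
$$

Part (a) and the joint convexity of $h^2$ give
$$
\mathcal R(f_{\pi,\beta},f_{\pi,b})\le\gamma\sum_k\pi_k\,\mathbb E\langle X,\beta_k-b_k\rangle^2.\tag{A.3}
$$

**Lemma 2.** *Assume A1 with $r>1/2$, and B1′. Define*
$$
S_q(\lambda)=\sup_{f=f_{\pi,\beta}\in\mathcal M_q}\Big\{\ell_n(f)-\ell_n(f^*)+\frac n3\mathcal R(f,f^*)-\lambda\|\beta\|_K^2\Big\}.
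$$
*There is a constant $C_1$ such that $\mathbb E\exp\{S_q(\lambda)/2\}\le\exp(C_1d_q/2)$ for all $n,q\ge1$, all $f^*$ and all $\lambda\ge c_1d_q/2$. Consequently,*
$$
\mathbb P\{S_q(\lambda)>C_1d_q+2t\}\le e^{-t}.\tag{A.4}
$$

**Proof.** We may assume that $q\le n+1$. Indeed, by Carathéodory's theorem, used as in Lindsay (1983), the vector $(f(Y_i|X_i))_{i\le n}$ is reproduced by a mixture of at most $n+1$ of the components of $f$. Discarding the others does not increase $\|\beta\|_K$, and $\mathcal R\le2$. So for $q>n+1$ we have $S_q(\lambda)\le S_{n+1}(\lambda)+n$, while $n\le d_{n+1}\le d_q$.

We may also restrict each $\beta_k$ to the span of $e_1,\ldots,e_J$, provided the bound does not depend on $J$. The restricted suprema increase to $S_q(\lambda)$ by continuity, so monotone convergence applies. We identify $\beta$ with its coordinates in $\mathbb R^{qJ}$.

Put
$$
s(x)=\sum_{j\le J}\frac{\langle x,e_j\rangle^2}{\lambda+n\mu_j},\qquad D=\sum_{j\ge1}\log\Big(1+\frac{n\mu_j}\lambda\Big).
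$$
The inequality $z/(1+z)\le\log(1+z)$ and a comparison with $\int_0^\infty\log(1+z^{-2r})\,dz<\infty$ give
$$
n\,\mathbb Es(X)\le D,\qquad qD\lesssim q(n/\lambda)^{1/(2r)}\lesssim d_q.\tag{A.5}
$$
Let $\Lambda$ be the set of $w\in\{0,1/n,2/n,\ldots\}^q$ with $\sum_kw_k\le1+q/n$. Since $q\le2n$,
$$
q+\log|\Lambda|=q+\log\binom{n+2q}q\le q\{2+\log(2+n/q)\}\lesssim q(n/q)^{1-\alpha}=d_q.\tag{A.6}
$$
For $w\in\Lambda$ and $b\in\mathbb R^{qJ}$, define
$$
U_{w,b}(y|x)=\sum_kw_k\,\{f_0+s(x)G\}(y-\langle x,b_k\rangle),\qquad\psi_{w,b}=\mathbb E_X\int\sqrt{U_{w,b}\,f^*}\,dy.
$$
With $P_0=N(0,\lambda^{-1}I)$ on $\mathbb R^{qJ}$, set
$$
M=\sum_{w\in\Lambda}\int\prod_{i=1}^n\Bigg\{e^{1-\psi_{w,b}}\sqrt{\frac{U_{w,b}(Y_i|X_i)}{f^*(Y_i|X_i)}}\Bigg\}\,P_0(db).
$$
The factors are independent with mean $\psi e^{1-\psi}\le1$. Hence $\mathbb EM\le|\Lambda|$.

We now bound $S_q(\lambda)$ in terms of $M$. Fix the data and any $f=f_{\pi,\beta}$, and take $w_k=\lceil n\pi_k\rceil/n$, so that $w\in\Lambda$. Under $Q$, let the coordinates $b_{kj}$ be independent $N\{\beta_{kj},(\lambda+n\mu_j)^{-1}\}$. Changing measure from $P_0$ to $Q$ and applying Jensen's inequality, we obtain
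$$
2\log M\ge\sum_i\mathbb E_Q\log U_{w,b}(Y_i|X_i)-\ell_n(f^*)+2n\,\mathbb E_Q(1-\psi_{w,b})-2\,\mathrm{KL}(Q,P_0).\tag{A.7}
$$
Three terms need to be estimated.

*The likelihood.* Under $Q$, $\langle x,b_k-\beta_k\rangle\sim N\{0,s(x)\}$. The map $z\mapsto\log\sum_kw_ke^{z_k}$ is convex and nondecreasing, so Jensen's inequality and Lemma 1(b) give
$$
\mathbb E_Q\log U_{w,b}(y|x)\ge\log\sum_kw_kf_0(y-\langle x,\beta_k\rangle)\ge\log f(y|x).
$$

*The affinity.* Let $\|\cdot\|$ be the norm of $L^2(dy\otimes P_X)$, and write $\|\sqrt{U_{w,b}}\|^2=1+\delta$. Then $1+\delta=(\sum_kw_k)\{1+\gamma\mathbb Es(X)\}$, so $n\delta\le q+3\gamma D$. Because $U_{w,b}\ge f_{\pi,b}$, we have $\|\sqrt{U_{w,b}}-\sqrt{f_{\pi,b}}\|^2\le\delta$. Also, $\|\sqrt{U_{w,b}}-\sqrt{f^*}\|^2=2(1-\psi_{w,b})+\delta$. The triangle inequality yields
$$
\tfrac13\mathcal R(f,f^*)\le\mathcal R(f,f_{\pi,b})+2\delta+2(1-\psi_{w,b}).
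$$
By (A.3) and (A.5), $n\,\mathbb E_Q\mathcal R(f,f_{\pi,b})\le\gamma D$. Therefore
$$
2n\,\mathbb E_Q(1-\psi_{w,b})\ge\frac n3\mathcal R(f,f^*)-2q-7\gamma D.
$$

*The divergence.* The formula for normal laws gives
$$
2\,\mathrm{KL}(Q,P_0)=\sum_{k,j}\Big\{\lambda\beta_{kj}^2+\log\Big(1+\frac{n\mu_j}\lambda\Big)-\frac{n\mu_j}{\lambda+n\mu_j}\Big\}\le\lambda\|\beta\|_K^2+qD.
$$

Insert these bounds in (A.7). Since $M$ does not depend on $(\pi,\beta)$,
$$
S_q(\lambda)\le2\log M+2q+(q+7\gamma)D.
$$
The moment bound follows from $\mathbb EM\le|\Lambda|$, (A.5) and (A.6). Markov's inequality gives (A.4). $\square$

The last lemma is a standard moment-matrix argument; compare Lindsay (1989).

**Lemma 3.** *Under B2′, $\Delta(f^*)>0$.*

**Proof.** Let $q^*\ge2$, and fix an $x$ for which the numbers $\eta_k^*=\langle x,\beta_k^*\rangle$ are distinct. Choose $\tau>0$ so small that the $e^{i\tau\eta_k^*}$ are distinct and $\varphi_{f_0}$ has no zero in $[-q^*\tau,q^*\tau]$. To each density $g$, associate the matrix
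$$
T(g)=\big[(\varphi_g/\varphi_{f_0})\{(j-l)\tau\}\big]_{j,l=1}^{q^*}.
$$
By (3.1), $T$ is continuous with respect to $h$. If $g=\sum_k\pi_kf_0(\cdot-\eta_k)$, then $T(g)=\sum_k\pi_kz_k\bar z_k^{\top}$, where $z_k=(e^{ij\tau\eta_k})_{j\le q^*}$. This matrix is singular when there are fewer than $q^*$ components. It is nonsingular for $g=f^*(\cdot|x)$, by Vandermonde's determinant.

Hence $f^*(\cdot|x)$ has positive Hellinger distance from the set of all mixtures of $q^*-1$ translates of $f_0$. The expectation over $X$ of the squared distance is positive, and it bounds $\Delta(f^*)$ from below. $\square$

### A2. Proof of Theorem 1

We use Assouad's method (see Tsybakov (2009)) with $L\ge2$ symbols in each coordinate. For $\nu\in\{1,\ldots,L\}^N$, put
$$
\beta_\nu=\sum_{j\le N}\frac{\nu_j\,e_j}{L^2\sqrt{n\mu_j}},\qquad f_\nu(y|x)=f_0(y-\langle x,\beta_\nu\rangle).
$$
Then $\|\beta_\nu\|_K^2\lesssim N^{2r+1}/n$, so we may choose $N\asymp n^{1-\alpha}$ with every $f_\nu$ in $\mathcal M_{q^*}(B)$. The variable $V=\langle X,\beta_\nu-\beta_{\nu'}\rangle$ has $\mathbb EV^2=|\nu-\nu'|^2/(L^4n)$, and
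$$
\min(1,\mathbb EV^2)\lesssim\mathbb E\min(1,V^2)\lesssim\mathcal R(f_\nu,f_{\nu'})\le\gamma\,\mathbb EV^2.\tag{A.8}
$$
The first inequality holds because A2 and the Paley–Zygmund inequality give $\mathbb P(V^2\ge\mathbb EV^2/2)\ge1/(4\kappa)$. For the second, choose $\tau_0\in(0,1]$ with $|\varphi_{f_0}|\ge1/2$ on $[0,\tau_0]$. Then (3.1) at $\tau=\tau_0/\max(1,|t|)$ gives $2h\{f_0,f_0(\cdot-t)\}\ge|\sin(\tau t/2)|\gtrsim\min(1,|t|)$. The third is Lemma 1(a).

Draw $\nu$ uniformly. Given an estimator $\hat f$, let $\hat\nu$ minimize $\mathcal R(\hat f,f_{\hat\nu})$, so that $\mathcal R(f_{\hat\nu},f_\nu)\le4\mathcal R(\hat f,f_\nu)$. If $\nu$ and $\nu'$ differ in only one coordinate, the total variation distance between the two laws of the sample is at most $\{n\mathcal R(f_\nu,f_{\nu'})\}^{1/2}\le\sqrt\gamma/L$. Conditioning on the other coordinates therefore gives $\mathbb P(\hat\nu_j=\nu_j)\le(1+\sqrt\gamma)/L$.

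By Markov's inequality, with probability at least $1-2(1+\sqrt\gamma)/L$, the vectors $\hat\nu$ and $\nu$ differ in at least $N/2$ coordinates. In that case, (A.8) gives
$$
\mathcal R(\hat f,f_\nu)\gtrsim\min\{1,N/(L^4n)\}.\tag{A.9}
$$
As $N/n\asymp n^{-\alpha}$ and $q^*$ is fixed, (2.1) follows on letting $n\to\infty$, $a\to0$ and $L\to\infty$ in turn.

For the unrestricted model, replace $n$ by an integer $n'$ in the definition of $\beta_\nu$, and take $N=L^4n'$. The right side of (A.9) becomes one. Translation is continuous in $L^2$, so for any density $f_0$ the total variation distances above are at most $1/L$ once $n'$ is large. The same argument then proves the last assertion. $\square$

### A3. Proof of Theorem 2

Since $f^*$ is a competitor in (2.2),
$$
\ell_n(\hat f_q)-\ell_n(f^*)\ge\lambda_q\|\hat\beta\|_K^2-\lambda_q\|\beta^*\|_K^2.
$$
The definition of $S_q$ then gives
$$
\frac n3\mathcal R(\hat f_q,f^*)+\frac{\lambda_q}2\|\hat\beta\|_K^2\le S_q(\lambda_q/2)+\lambda_q\|\beta^*\|_K^2,
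$$
and (2.3) follows from (A.4). Taking $t=d_q$ gives (2.4), and on the same event $\|\hat\beta\|_K^2\le2C_2/c_1+2\|\beta^*\|_K^2$. $\square$

### A4. Proof of Theorem 3

Let $E_n$ be the event that $S_q(\lambda_q)\le C_2d_q$ for every $q\ge1$. By (A.4),
$$
\mathbb P(E_n^c)\le\sum_{q\ge1}\exp(-q^\alpha n^{1-\alpha}).
$$
This bound does not depend on $f^*$. It is summable in $n$, because $e^{-z}\le k!\,z^{-k}$ for every $k$. By the Borel–Cantelli lemma, almost surely $E_n$ holds for all large $n$.

Write the penalty as $\omega d_q$, and let $\|\beta^*\|_K\le B$; for (a), take $B=\|\beta^*\|_K$. The definition of $\hat q_n$ gives
$$
L_n(\hat q_n)-\omega d_{\hat q_n}\ge\ell_n(f^*)-(\omega+c_2B^2)d_{q^*}.
$$
On $E_n$ we also have $L_n(\hat q_n)\le\ell_n(f^*)-\frac n3\mathcal R(\hat f,f^*)+C_2d_{\hat q_n}$. Hence
$$
\frac n3\mathcal R(\hat f,f^*)+(\omega-C_2)\,d_{\hat q_n}\le(\omega+c_2B^2)\,d_{q^*}.\tag{A.10}
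$$
Taking $\omega=C_2$ proves (c).

Now let $\omega=c\log n$. For all $n$ beyond a threshold that does not depend on $f^*\in\mathcal M_{q^*}(B)$, (A.10) implies both
$$
\Big(\frac{\hat q_n}{q^*}\Big)^\alpha\le\frac{\omega+c_2B^2}{\omega-C_2}<\Big(\frac{q^*+1}{q^*}\Big)^\alpha\qquad\text{and}\qquad\mathcal R(\hat f,f^*)<4c\Big(\frac{q^*}n\Big)^\alpha\log n.
$$
The first inequality gives $\hat q_n\le q^*$. The second gives $\hat q_n\ge q^*$ whenever $\Delta(f^*)\ge4c(q^*/n)^\alpha\log n$. By Lemma 3, this condition holds for all large $n$ when $f^*$ is fixed and satisfies B2′, which proves (a).

Finally, when $\hat q_n=q^*$, the terms containing $\omega$ cancel in (A.10), and what remains is (2.6). This proves both assertions of (b). $\square$
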